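\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\vt}{\vartheta}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}

\title{Moment estimation for threshold Ornstein--Uhlenbeck processes with unknown thresholds, and the exact minimax risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A threshold Ornstein--Uhlenbeck process with $m$ regimes is observed $N$ times with a fixed step $h>0$. We construct generalized moment estimators of all its $3m$ parameters. The estimators of the drift and diffusion parameters are asymptotically normal, uniformly on compact sets, whether or not the drift jumps at the thresholds. A fixed threshold is estimated at the rate $N^{-1/2}$ if the drift jumps there and at the rate $N^{-1/4}$ if it does not. Its minimax risk is larger than both, of order $N^{-1/5}$. We find the exact constant, which does not depend on $h$, and show that our estimator attains it.
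\end{abstract}

\section{Introduction}

Consider the threshold Ornstein--Uhlenbeck (OU) process with $m\ge2$ regimes,
\begin{equation}\label{e:model}
dX_t=\sum_{i=1}^m(\beta_i-\alpha_iX_t)\one\{\theta_{i-1}<X_t\le\theta_i\}\,dt+\sigma\,dW_t,\qquad X_0=x_0 .
\end{equation}
Here $W$ is a standard Brownian motion, $-\infty=\theta_0<\theta_1<\dots<\theta_m=\infty$ and $\sigma>0$. We assume $\alpha_1,\alpha_m>0$, which makes $X$ ergodic, and $(\alpha_j,\beta_j)\ne(\alpha_{j+1},\beta_{j+1})$, without which $\theta_j$ has no meaning. These conditions define an open set $\mathcal O\subset\RR^{3m}$ of parameters $\vt=(\alpha,\beta,\sigma,\theta)$. The data are $Y_k=X_{kh}$, $k=1,\dots,N$, with $h>0$ fixed, and the whole vector $\vt$ is unknown.

Most of the theory for such models concerns continuous or high-frequency data. \citet{Ku12} and \citet{SC15} estimate thresholds from a continuous record. \citet{MP24} and \citet{HZ24} estimate the drift from a continuous record or with a step tending to zero. \citet{BR25} and \citet{BHR26} estimate a threshold in the volatility of a process without drift.

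The closest work is that of \citet{HX22}, who keep $h$ fixed. For $m=2$, with $\theta$ and $\sigma$ known, they match conditional moments of the invariant law and obtain strongly consistent, asymptotically normal estimators of $(\alpha,\beta)$. In the arXiv version, to which we refer, their four-parameter theorem assumes that two Jacobians do not vanish and gives only local uniqueness of the estimators. They leave the simultaneous estimation of $\alpha,\beta,\theta,\sigma$ open.

We treat this problem uniformly over compact subsets of $\mathcal O$. The difficulty is that the jump of the drift at $\theta_j$,
\[
\delta_j=\beta_j-\beta_{j+1}-(\alpha_j-\alpha_{j+1})\theta_j,
\]
can be small or zero. It is zero already in the simplest example, $\beta_1=\beta_2=\theta_1=0$. When it is small, reflecting $\theta_j$ about the point where the two drift lines cross hardly changes the law of the data. Our results are the following.
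\begin{enumerate}
\item[(1)] In Section \ref{s:drift} we estimate $(\alpha,\beta,\sigma)$ for any $m$ without knowing the thresholds. The estimators are strongly consistent and uniformly asymptotically normal. The moment equations have at most one solution, and no Jacobian condition is needed. In the setting of Hu and Xi, estimating the threshold leaves their limit law unchanged.
\item[(2)] In Section \ref{s:fixed} we find the limit law of the threshold estimator at each fixed parameter. The rate is $N^{-1/2}$ if $\delta_j\neq0$ and $N^{-1/4}$ if $\delta_j=0$.
\item[(3)] In Sections \ref{s:small} and \ref{s:minimax} we prove the main result. Let $\psi_\vt$ be the invariant density. If $\Theta$ is, for example, a small closed ball centred at a point with $\delta_j=0$, then
\[
\lim_{N\to\infty}N^{1/5}\inf_{\tau_N}\sup_{\vt\in\Theta}\EE_\vt|\tau_N-\theta_j|
=c_*\max_{\vt\in\Theta:\ \delta_j=0}\Big(\frac{\sigma^4}{(\alpha_j-\alpha_{j+1})^2\,\psi_\vt(\theta_j)}\Big)^{1/5},
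\]
with an explicit constant $c_*\approx0.62$. The infimum is over all estimators, and ours attains the limit.
\end{enumerate}

Several ideas come from earlier work. Treating a sampled diffusion as an independent sample from its invariant law was studied by \citet{Ke00}. A two-time moment was used to recover $\sigma$ for the reflected OU process by \citet{HX21}. In segmented regression, \citet{Fe75} related the rate for a join point to the order of contact of the adjacent curves. In threshold regression, a kink slows the unconstrained estimator and the minimax rate to $N^{-1/3}$ \citep{HLS19,HLLS23}. A gap between pointwise and minimax rates is known for finite mixtures \citep{HK18}. To our knowledge, the rate $N^{-1/5}$ for \eqref{e:model} and its constant are new.

Section \ref{s:pre} collects the properties of the process that we need, and Section \ref{s:con} concludes. Two technical proofs are given in the appendices.

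\section{Invariant density, transition density and ergodic averages}\label{s:pre}

Fix compact sets $\Theta,\Theta'\subset\mathcal O$ with $\Theta\subset\inte\Theta'$. The true parameter lies in $\Theta$. Choose $R$ so that all thresholds occurring in $\Theta'$ lie in $(1-R,R-1)$.

Positive constants $c,C$ depend only on $\Theta,\Theta',R,h,x_0$, and $N$ is always larger than such a constant. We write $\tO(a_N)$ for a quantity bounded in absolute value by $C(\log N)^Ca_N$. The norms $\|\cdot\|_p$ refer to Lebesgue measure, and $\Phi$ is the standard normal distribution function. Polynomials have degree at most two and are identified with their coefficient vectors, whose norm is $\|\cdot\|$.

For an $m$-tuple $P=(P_1,\dots,P_m)$ of polynomials put
\[
f_{P,\theta}=\sum_{i=1}^mP_i\one_{I_i(\theta)},\qquad I_i(\theta)=(\theta_{i-1},\theta_i],\qquad Q_j=P_j-P_{j+1}.
\]
Let $\mathcal P$ be the convex open set of tuples in which $P_1$ and $P_m$ have negative coefficients of $x^2$. The process $X$ is reversible with respect to its normalized speed density
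\begin{equation}\label{e:psi}
\psi=\psi_\vt=\exp f_{P,\theta},\qquad P_i(x)=\frac{-\alpha_ix^2+2\beta_ix}{\sigma^2}+\gamma_i ,
\end{equation}
where the $\gamma_i$ make $\psi$ continuous and of mass one. For this $P$, with $a_j=\alpha_j-\alpha_{j+1}$,
\begin{equation}\label{e:Q}
Q_j(\theta_j+u)=\frac{2\delta_ju-a_ju^2}{\sigma^2},\qquad |\delta_j|+|a_j|\ge c .
\end{equation}
If $\theta'$ is close to $\theta$ and $T_j$ is the half-open interval between $\theta_j$ and $\theta_j'$, then
\begin{equation}\label{e:move}
f_{P,\theta'}-f_{P,\theta}=\sum_{j=1}^{m-1}\sgn(\theta_j'-\theta_j)\,Q_j\one_{T_j}.
\end{equation}

Our moment equations involve functions $f=f_{P,\theta}$ that need not be continuous. For any $P\in\mathcal P$ and thresholds in $(-R,R)$, let $L_f=\frac12e^{-f}\frac d{dx}e^f\frac d{dx}$. More precisely, $-L_f$ is the self-adjoint operator in $L^2(e^fdx)$ associated with the closure of the form $\frac12\int|\phi'|^2e^f$, $\phi\in C_c^\infty$. With $[x]$ the point of $[-R,R]$ nearest to $x$, write
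\[
e^f=Be^{-2U},\qquad B(x)=e^{f([x])},\qquad U(x)=\tfrac12\big(f([x])-f(x)\big).
\]
Then $B$ lies between positive constants. The function $U$ does not depend on $\theta$, vanishes on $[-R,R]$, and satisfies $U(x)\ge cx^2-C$. The next proposition is proved in Appendix \ref{a:kernel}.

\begin{proposition}\label{p:kernel}
The operator $e^{tL_f}$ preserves constants and has the Lebesgue kernel
\begin{equation}\label{e:p}
p(x,y)=q(x,y)\,e^{U(x)-U(y)}B(y),
\end{equation}
where $q=q_{t,P,\theta}$ is symmetric, continuous and nonnegative. The following statements hold, with bounds uniform in $x,y$, in the thresholds, and in $(t,P)$ in a compact subset of $(0,\infty)\times\mathcal P$.
\begin{enumerate}
\item[(a)] The kernel $q$ is smooth in $(t,P)$. It is bounded, and so are its first two derivatives in $(t,P)$.
\item[(b)] If $q'=q_{t,P,\theta'}$ and $g=f_{P,\theta'}-f_{P,\theta}$, then
\[
|q'-q|\le C\|g\|_1,\qquad \big(\sqrt{q'}-\sqrt q\,\big)^2\le C\|g\|_1\|g\|_\infty .
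\]
\item[(c)] If $e^f$ is proportional to $\psi_\vt$ and $t=\sigma^2h$, then $p$ is the transition density of $(Y_k)$ under $\vt$, and $q>0$.
\end{enumerate}
\end{proposition}

Let $K$ be the transition operator of $(Y_k)$ and $\widetilde\PP_\vt$ its stationary law. Put
\[
\psi(\phi)=\int\phi\psi\,dx,\qquad \mu_N(\phi)=\frac1N\sum_{k=1}^N\phi(Y_k),\qquad \nu_N=\mu_N-\psi .
\]

\begin{lemma}\label{l:mix}
There is $r<1$ such that, for all $\vt\in\Theta$ and $\phi\in L^2(\psi)$,
\begin{gather}
\|K^n\phi-\psi(\phi)\|_{L^2(\psi)}\le r^n\|\phi\|_{L^2(\psi)},\qquad \widetilde\EE_\vt\,\nu_N(\phi)^2\le CN^{-1}\psi(\phi^2),\label{e:gap}\\
\|K\phi\|_{L^2(\psi)}\le C\|\phi\|_1,\label{e:smooth}\\
\PP_\vt(A)\le C\,\widetilde\PP_\vt(A)^{1/2}\quad\text{for every event $A$ determined by }(Y_k)_{k\ge1}.\label{e:transfer}
\end{gather}
\end{lemma}

\begin{proof}
The function $\log\psi$ differs by a uniformly bounded function from a smooth function with second derivative at most $-c$. A density of this form satisfies a Poincar\'e inequality with a constant depending only on these two bounds \citep[Sections 4.2 and 4.8]{BGL14}. This gives the first inequality in \eqref{e:gap}, and summing covariances gives the second.

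Let $p^{(2)}$ be the two-step transition density. By Proposition \ref{p:kernel} at time $2\sigma^2h$, the function $\psi(x)p^{(2)}(x,y)$ is bounded. Reversibility gives $\|K\phi\|_{L^2(\psi)}^2=\iint\phi(x)\phi(y)\psi(x)p^{(2)}(x,y)\,dx\,dy$, and \eqref{e:smooth} follows.

Finally, $d\PP_\vt/d\widetilde\PP_\vt=p(x_0,Y_1)/\psi(Y_1)$ has second moment $p^{(2)}(x_0,x_0)/\psi(x_0)\le C$. The Cauchy--Schwarz inequality yields \eqref{e:transfer}.
\end{proof}

By \eqref{e:transfer}, convergence in probability may be checked under the stationary law, even when $\vt$ depends on $N$. We do so without further comment.

\begin{lemma}\label{l:event}
For each $\vt\in\Theta$ there are events $\Omega_N$ with $\PP_\vt(\Omega_N^c)\le CN^{-2}$ on which, for all polynomials $Q$ and all intervals $T$,
\begin{align}
\nu_N(Q\one_T)&=\tO(N^{-1/2})\,\|Q\|,\label{e:ev1}\\
\nu_N(Q\one_T)&=\tO\big(\sqrt{|T|/N}+1/N\big)\sup_T|Q|\qquad\text{if $T$ is bounded}.\label{e:ev2}
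\end{align}
\end{lemma}

\begin{proof}
Bernstein's inequality for stationary reversible chains \citep[Section 3]{Pa15} gives
\[
\widetilde\PP_\vt\big(N|\nu_N(\one_T)|\ge s\big)\le2\exp\Big(-\frac{cs^2}{N\psi(\one_T)+s}\Big),
\]
with $c$ depending only on the spectral gap. Put $\ell=\log N$ and divide the line into $N$ intervals of mass $1/N$. Apply the inequality to every union $T$ of consecutive ones, with $s=\ell\sqrt{N\psi(\one_T)}+\ell^2$. Approximating other intervals from inside and outside, we find that
\[
|\nu_N(\one_T)|\le C\big(\ell\sqrt{\psi(\one_T)/N}+\ell^2/N\big)\ \text{ for all intervals }T,\qquad \max_{k\le N}|Y_k|\le\ell,
\]
outside an event of stationary probability at most $CN^2e^{-c\ell^2}$. Let $\Omega_N$ be the event that these bounds hold, and use \eqref{e:transfer}.

Since $\int_T|Q'|\le4\sup_T|Q|$, integration by parts gives
\[
|\nu_N(Q\one_T)|\le5\sup_T|Q|\ \sup_{T'\subset T}|\nu_N(\one_{T'})|,
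\]
the last supremum being over intervals. This proves \eqref{e:ev2}. For \eqref{e:ev1}, apply it to $T\cap[-\ell,\ell]$. The rest of $T$ contains no observation and contributes $O(e^{-c\ell^2})\|Q\|$.
\end{proof}

\section{Estimate $\alpha_i$, $\beta_i$ and $\sigma$}\label{s:drift}

\subsection{Construction of the estimators}

Let $\phi_\theta(x)=\big(x^n\one_{I_i(\theta)}(x)\big)_{1\le i\le m,\,0\le n\le2}$, so that $\mu_N(\phi_\theta)$ is the vector of truncated sample moments. We proceed in four steps.

\emph{Step 1.} Let $\bar\vt$ be a measurable maximizer of $\mu_N(\log\psi_{\vt'})$ over $\vt'\in\Theta'$. By \eqref{e:psi} this criterion is an explicit linear function of $\mu_N(\phi_{\theta'})$. Write $\bar\psi=\psi_{\bar\vt}=\exp f_{\bar P,\bar\theta}$.

\emph{Step 2.} Let $\widehat P\in\mathcal P$ solve the moment equations
\begin{equation}\label{e:M}
M(\widehat P,\bar\theta)=\mu_N(\phi_{\bar\theta}),\qquad M(P,\theta):=\int\phi_\theta\,e^{f_{P,\theta}}dx .
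\end{equation}
They split into $m$ systems of three equations. Continuity of $f_{\widehat P,\bar\theta}$ is not imposed.

The map $M(\cdot,\theta)$ is the gradient of $P\mapsto\int e^{f_{P,\theta}}$, and its Jacobian $\int\phi_\theta\phi_\theta^Te^{f_{P,\theta}}$ is positive definite. Since $\mathcal P$ is convex, \eqref{e:M} has at most one solution. This is the usual argument for exponential families \citep{BN78}.

\emph{Step 3.} With $p$ as in \eqref{e:p}, let $\widehat t$ solve
\begin{equation}\label{e:V}
V(\widehat t,\widehat P,\bar\theta)=\widehat V:=\frac1{N-1}\sum_{k=2}^N(Y_k-Y_{k-1})^2,\qquad V(t,P,\theta):=\iint(y-x)^2e^{f(x)}p(x,y)\,dx\,dy .
\end{equation}
If $\iota(x)=x$, then $V=2\langle\iota,(1-e^{tL_f})\iota\rangle_{L^2(e^f)}$. The null space of $L_f$ consists of constants, so the spectral theorem gives $\partial_tV>0$. Thus \eqref{e:V} also has at most one solution. Define the estimators by
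\[
\widehat\sigma^2=\widehat t/h,\qquad \widehat P_i(x)=\frac{-\widehat\alpha_ix^2+2\widehat\beta_ix}{\widehat\sigma^2}+\widehat\gamma_i .
\]

\emph{Step 4.} Take a complex root of $\widehat Q_j=\widehat P_j-\widehat P_{j+1}$ nearest to $\bar\theta_j$. Let $\widehat\theta_j$ be its real part, projected onto $[-R,R]$. This step does not use Step 3.

If \eqref{e:M} has no solution, put $\widehat P=\bar P$. If \eqref{e:V} has none, put $\widehat t=h$. If $\widehat Q_j$ is constant, put $\widehat\theta_j=\bar\theta_j$.

\subsection{Strong consistency and asymptotic normality}

From now on $P$ is the tuple \eqref{e:psi} of the true parameter and $t=\sigma^2h$. The thresholds from Step 1 may converge slowly. The last estimate in the next lemma shows that their effect on the moments is nevertheless $o(N^{-1/2})$.

\begin{lemma}\label{l:pilot}
On $\Omega_N$,
\[
\|\bar P-P\|=\tO(N^{-1/2}),\qquad |\bar\theta-\theta|=\tO(N^{-1/5}),\qquad \|f_{P,\bar\theta}-f_{P,\theta}\|_1=\tO(N^{-3/5}).
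\]
\end{lemma}

\begin{proof}
Write $f=\log\psi$ and $\bar f=\log\bar\psi$. The Kullback--Leibler divergence dominates the squared Hellinger distance, and $\mu_N(\bar f-f)\ge0$. Hence
\begin{equation}\label{e:basic}
\int\big(\bar\psi^{1/2}-\psi^{1/2}\big)^2\le\psi(f-\bar f)\le\nu_N(\bar f-f).
\end{equation}
The right side is $\tO(N^{-1/2})$ by \eqref{e:ev1}. An invariant density determines its pair $(P,\theta)$, because adjacent polynomials differ. By compactness of $\Theta'$, it follows that $(\bar P,\bar\theta)-(P,\theta)\to0$ uniformly.

Put $\Delta=f_{P,\bar\theta}-f_{P,\theta}$, which has the form \eqref{e:move}, and $d=\|\bar P-P\|+\|\Delta\|_2$. Then
\[
\bar f-f=\sum_i(\bar P_i-P_i)\one_{I_i(\bar\theta)}+\Delta .
\]
Each set $I_i(\theta)\cap I_i(\bar\theta)\cap[-R,R]$ contains an interval of length $c$, on which $\Delta=0$. So the norm of $\bar f-f$ in $L^2[-R,R]$ controls $\|\bar P-P\|$, and then also $\|\Delta\|_2$. Since $f$ and $\bar f$ are bounded on $[-R,R]$, the left side of \eqref{e:basic} is at least $cd^2$.

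By \eqref{e:Q} and the equivalence of norms on polynomials,
\begin{equation}\label{e:norms}
\|Q_j\one_{T_j}\|_2^2\asymp|T_j|\sup_{T_j}Q_j^2\asymp\delta_j^2|T_j|^3+a_j^2|T_j|^5\ge c|T_j|^5 .
\end{equation}
Lemma \ref{l:event} therefore bounds the right side of \eqref{e:basic} by $\tO(dN^{-1/2}+N^{-1})$. Thus $d=\tO(N^{-1/2})$, and \eqref{e:norms} gives $|T_j|=\tO(N^{-1/5})$. Finally, $\|\Delta\|_1\le(\sum_j|T_j|)^{1/2}\|\Delta\|_2=\tO(N^{-3/5})$.
\end{proof}

\begin{theorem}\label{t:clt}
Fix $h>0$.
\begin{enumerate}
\item[(i)] On $\Omega_N$ the system \eqref{e:M} has exactly one solution. So does the system with the true $\theta$ in place of $\bar\theta$, and the two solutions differ by $\tO(N^{-3/5})$.
\item[(ii)] For every $\vt\in\Theta$, $(\widehat\alpha,\widehat\beta,\widehat\sigma,\widehat\theta)\to\vt$ almost surely.
\item[(iii)] Let $\Sigma(\vt)$ be the positive definite matrix \eqref{e:Sigma}, and let
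\[
\zeta_N=\sqrt N\big(\widehat\alpha-\alpha,\ \widehat\beta-\beta,\ \widehat\sigma-\sigma,\ \widehat Q_1(\theta_1),\dots,\widehat Q_{m-1}(\theta_{m-1})\big).
\]
Then $\zeta_N\Rightarrow\mathbf N(0,\Sigma(\vt))$ uniformly on $\Theta$. That is, for every bounded continuous $F$,
\[
\sup_{\vt\in\Theta}\Big|\EE_\vt F(\zeta_N)-\int F\,d\mathbf N(0,\Sigma(\vt))\Big|\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We work on $\Omega_N$. By \eqref{e:ev2} and Lemma \ref{l:pilot}, $\nu_N(\phi_{\bar\theta}-\phi_\theta)=\tO(N^{-3/5})$. The last estimate of that lemma then gives
\[
\mu_N(\phi_{\bar\theta})-M(P,\bar\theta)=\nu_N(\phi_{\bar\theta})+\int\phi_{\bar\theta}\big(e^{f_{P,\theta}}-e^{f_{P,\bar\theta}}\big)=\nu_N(\phi_\theta)+\tO(N^{-3/5}).
\]
This is $\tO(N^{-1/2})$. On a ball of fixed radius about $P$, the map $M(\cdot,\bar\theta)$ has bounded second derivatives and a uniformly invertible Jacobian. Also $\partial_PM(P,\bar\theta)-\partial_PM(P,\theta)=\tO(N^{-1/5})$. By the inverse function theorem a solution exists, and
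\begin{equation}\label{e:linP}
\widehat P-P=\partial_PM(P,\theta)^{-1}\nu_N(\phi_\theta)+\tO(N^{-3/5}).
\end{equation}
The solution with the true thresholds has the same expansion. Uniqueness was shown in Step 2.

(ii) We use the following fact about a polynomial $Q$ and a real point $x$:
\begin{equation}\label{e:root}
|Q'(x)|+|Q''(x)|\ge c,\quad|Q(x)|\le1\quad\Longrightarrow\quad Q\text{ has a complex root within }C|Q(x)|^{1/2}\text{ of }x .
\end{equation}
Indeed, if the nearest root is at distance $\varrho>0$, then $|Q'(x)|\le2|Q(x)|/\varrho$ and $|Q''(x)|\le2|Q(x)|/\varrho^2$.

Since $\bar\psi$ is continuous, $\bar Q_j(\bar\theta_j)=0$. By Lemma \ref{l:pilot}, \eqref{e:linP} and \eqref{e:root}, on $\Omega_N$,
\begin{equation}\label{e:close}
Q_j(\bar\theta_j)=\tO(N^{-1/2}),\qquad\widehat Q_j(\bar\theta_j)=\tO(N^{-1/2}),\qquad\widehat\theta_j-\bar\theta_j=\tO(N^{-1/4}).
\end{equation}
The Borel--Cantelli lemma now gives $\widehat P\to P$ and $\bar\theta,\widehat\theta\to\theta$ almost surely.

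The integrand of $V$ is $(y-x)^2q(x,y)B(x)B(y)e^{-U(x)-U(y)}$. By Proposition \ref{p:kernel}, $V$ has locally bounded first and second derivatives in $(t,P)$, and locally uniformly
\begin{equation}\label{e:Vlip}
|V(t,P,\theta')-V(t,P,\theta)|\le C\|f_{P,\theta'}-f_{P,\theta}\|_1 .
\end{equation}
Hence $V$ is jointly continuous. So is its gradient in $(t,P)$, being a locally uniform limit of difference quotients. The ergodic theorem and \eqref{e:transfer} give $\widehat V\to V(t,P,\theta)$ almost surely. Since $\partial_tV>0$, equation \eqref{e:V} is eventually solvable and $\widehat t\to t$.

(iii) It is enough to consider an arbitrary sequence $\vt_N\in\Theta$, and we may pass to subsequences. By Lemma \ref{l:cov} and \eqref{e:linP}, both $\widehat V-V(t,P,\theta)$ and $\widehat P-P$ are $O_{\PP}(N^{-1/2})$. As above, \eqref{e:V} is solvable with probability tending to one, and $\widehat t-t=o_{\PP}(1)$. By \eqref{e:Vlip}, Lemma \ref{l:pilot} and the mean value theorem,
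\[
\widehat V-V(t,P,\theta)=(\partial_tV+o_{\PP}(1))(\widehat t-t)+(\partial_PV+o_{\PP}(1))(\widehat P-P)+o_{\PP}(N^{-1/2}).
\]
Let $J$ be the Jacobian of $(P,t)\mapsto(M,V)$ at the true parameter. It is block triangular and uniformly invertible. We have shown that
\[
\sqrt N\,(\widehat P-P,\ \widehat t-t)=J^{-1}\sqrt N\,\big(\nu_N(\phi_\theta),\ \widehat V-V(t,P,\theta)\big)+o_{\PP}(1).
\]
For fixed $\theta$, let $G$ be the smooth map $(P,t)\mapsto(\alpha,\beta,\sigma,(Q_j(\theta_j))_j)$. Lemma \ref{l:cov} and the delta method prove the convergence, with
\begin{equation}\label{e:Sigma}
\Sigma(\vt)=\nabla G\,J^{-1}\,\Gamma(\vt)\,(\nabla G\,J^{-1})^T .
\end{equation}

By Lemma \ref{l:cov}, the range of $J^{-1}\Gamma$ is the hyperplane of directions $(\dot P,\dot t)$ with $\psi(f_{\dot P,\theta})=0$. The null space of $\nabla G$ is spanned by the direction that adds the same constant to every $P_i$. This direction is not in the hyperplane, so $\Sigma(\vt)$ is positive definite.
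\end{proof}

\begin{remark}
Let $m=2$ and let $\sigma$ be known. Divide the equations of order one and two in \eqref{e:M} by the equation of order zero. With the true threshold, the result is the system of \citet[Section 3.3]{HX22}. Their estimator is therefore globally unique, and it is asymptotically normal without their Jacobian conditions. By (i), it changes only by $\tO(N^{-3/5})$ when the threshold is estimated.
\end{remark}

\section{Estimate $\theta_j$}

Fix $j\in\{1,\dots,m-1\}$. We first keep the parameter fixed and then let it vary over $\Theta$.

\subsection{Case I: A fixed parameter}\label{s:fixed}

Let $\xi_j$ be the nondegenerate normal limit of $\sqrt N\,\widehat Q_j(\theta_j)$ in Theorem \ref{t:clt}.

\begin{theorem}\label{t:point}
Fix $\vt\in\Theta$. Jointly in $j$, and jointly with the convergence in Theorem \ref{t:clt}(iii),
\begin{align*}
\sqrt N(\widehat\theta_j-\theta_j)&\Rightarrow-\frac{\sigma^2\xi_j}{2\delta_j}&&\text{if }\delta_j\ne0,\\
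N^{1/4}|\widehat\theta_j-\theta_j|&\Rightarrow\Big(\frac{\sigma^2\xi_j}{a_j}\Big)_+^{1/2}&&\text{if }\delta_j=0 .
\end{align*}
\end{theorem}

\begin{proof}
By \eqref{e:Q} and \eqref{e:linP},
\[
\sigma^2\widehat Q_j(\theta_j+u)=\sigma^2\widehat Q_j(\theta_j)+\big(2\delta_j+O_{\PP}(N^{-1/2})\big)u-\big(a_j+O_{\PP}(N^{-1/2})\big)u^2 .
\]
If $\delta_j\ne0$, exactly one root tends to zero. It is real and equals $-\sigma^2\widehat Q_j(\theta_j)/(2\delta_j)+o_{\PP}(N^{-1/2})$. Step 4 selects it, because $\bar\theta_j\to\theta_j$.

If $\delta_j=0$, then $a_j\neq0$, and the two roots are
\[
O_{\PP}(N^{-1/2})\pm\big(\sigma^2\widehat Q_j(\theta_j)/a_j+O_{\PP}(N^{-1})\big)^{1/2}.
\]
Taking real parts gives the second limit.
\end{proof}

\subsection{Case II: A jump of arbitrary size}\label{s:small}

Suppose $a_j\ne0$, and put $w=\delta_j/a_j$ and $\lambda=a_j/\sigma^2$. The two drift lines cross at $\theta_j+w$, and $Q_j$ has the second root
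\[
\theta_j^\dagger=\theta_j+2w .
\]
For small $|w|$, let $\theta^\dagger$ and $\vt^\dagger$ be obtained by replacing $\theta_j$ with $\theta_j^\dagger$. We call $\vt^\dagger$ the \emph{mirror image} of $\vt$. Because $Q_j(\theta_j^\dagger)=0$, the function $f_{P,\theta^\dagger}$ is continuous. Hence
\begin{equation}\label{e:g}
\psi_{\vt^\dagger}=\frac{e^g\psi}{\psi(e^g)},\qquad g(x):=(f_{P,\theta^\dagger}-f_{P,\theta})(x)=\sgn(w)\,\lambda\,\big(w^2-(x-\theta_j-w)^2\big)_+ .
\end{equation}
Direct integration gives
\begin{equation}\label{e:gnorm}
\|g\|_\infty=|\lambda|w^2,\qquad\|g\|_1=\tfrac43|\lambda||w|^3,\qquad\|g\|_2^2=\tfrac{16}{15}\lambda^2|w|^5 .
\end{equation}
Define
\[
z_N=\Big(\tfrac4{15}N\lambda^2\psi(\theta_j)|w|^5\Big)^{1/2},\qquad r_N(\vt)=2|w|\,\Phi(-z_N),\qquad Z_N=\frac{\sqrt N\,\nu_N(g)}{\psi(g^2)^{1/2}} .
\]
The variable $Z_N$ is used only for small nonzero $w$. If $a_j=0$, we set $|w|=\infty$ and $r_N(\vt)=0$. Since $\psi$ is Lipschitz on $[-R,R]$,
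\begin{equation}\label{e:z}
N\psi(g^2)=4z_N^2\,(1+O(|w|)).
\end{equation}

\begin{lemma}\label{l:bump}
Along any sequence of parameters in $\Theta$ with $w\to0$ and $N|w|\to\infty$, we have $Z_N\Rightarrow\mathbf N(0,1)$. Moreover, $\PP_\vt(|Z_N|\ge z)\le C/z$ for all $z>0$.
\end{lemma}

\begin{proof}
The tail bound follows from \eqref{e:gap} and \eqref{e:transfer}. Put $\chi=g/\psi(g^2)^{1/2}$. By \eqref{e:gnorm} and \eqref{e:smooth},
\[
\|\chi\|_\infty\le C|w|^{-1/2}=o(\sqrt N),\qquad\|K\chi\|_{L^2(\psi)}\le C|w|^{1/2},\qquad\|K(\chi^2)\|_{L^2(\psi)}\le C .
\]
The second bound and \eqref{e:gap} give $\sqrt N\,\nu_N(K\chi)=o_{\PP}(1)$. Therefore
\[
Z_N=N^{-1/2}\sum_{k=2}^N\big(\chi(Y_k)-K\chi(Y_{k-1})\big)+o_{\PP}(1).
\]
The normalized summands are martingale differences that tend to zero uniformly. The sum of their conditional variances is $N^{-1}\sum_k\big(K(\chi^2)-(K\chi)^2\big)(Y_{k-1})$. By the last two bounds and \eqref{e:gap}, it tends in probability to $\psi(\chi^2)=1$. The martingale central limit theorem \citep[Corollary 3.1]{HH80} applies.
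\end{proof}

\begin{theorem}\label{t:risk}
Uniformly in $\vt\in\Theta$,
\[
\EE_\vt|\widehat\theta_j-\theta_j|=r_N(\vt)+o(N^{-1/5}).
\]
\end{theorem}

\begin{proof}
We argue along an arbitrary sequence in $\Theta$, passing to subsequences when needed. The proof has three steps.

\emph{Reduction to a choice between two roots.} By \eqref{e:close} and \eqref{e:root}, on $\Omega_N$ both $\bar\theta_j$ and $\widehat\theta_j$ lie within $\tO(N^{-1/4})$ of the root of $Q_j$ nearest to $\bar\theta_j$. This proves the theorem when $a_j=0$. Otherwise, let $A_N$ be the part of $\Omega_N$ on which $\bar\theta_j$ is strictly closer to $\theta_j^\dagger$ than to $\theta_j$. Since $\widehat\theta_j$ is bounded,
\begin{equation}\label{e:two}
\EE_\vt|\widehat\theta_j-\theta_j|=2|w|\,\PP_\vt(A_N)+\tO(N^{-1/4}).
\end{equation}
If $N^{1/5}w\to0$, there is nothing more to prove. By \eqref{e:Q}, $z_N^2\ge cN|w|^3\min(1,w^2)$. Together with $\Phi(-z)\le z^{-2}$, this shows that
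\begin{equation}\label{e:far}
N^{1/5}|w|\to\infty\quad\Longrightarrow\quad N^{1/5}r_N(\vt)\to0 .
\end{equation}
On $A_N$ we have $|w|<|\bar\theta_j-\theta_j|$. So by Lemma \ref{l:pilot}, $A_N$ is empty if $|w|>C(\log N)^CN^{-1/5}$, and \eqref{e:far} settles that case. It remains to consider
\[
|w|\ge v_0N^{-1/5}\ \text{ for some }v_0>0,\qquad w=\tO(N^{-1/5}).
\]
Then $\delta_j\to0$, so $|\lambda|\ge c$.

\emph{Comparison of $\bar\vt$ with its mirror image.} Let $\bar w,\bar\lambda,\bar g$ be the quantities in \eqref{e:g} for $\bar\vt$. They depend only on $\bar\psi$. Rescale $(\bar\alpha,\bar\beta,\bar\sigma^2)$ by a common factor so that $\bar\sigma=\sigma$. This does not change $\bar\psi$, and by Lemma \ref{l:pilot} the rescaled parameter is within $o(1)$ of $\vt$ on $\Omega_N$. So is its mirror image, which therefore belongs to $\Theta'$. By the maximality in Step 1 and \eqref{e:g},
\begin{equation}\label{e:max}
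\mu_N(\bar g)\le\log\bar\psi(e^{\bar g})\le\bar\psi(e^{\bar g}-1).
\end{equation}

Put $s=-1$ on $A_N$ and $s=1$ on $\Omega_N\setminus A_N$. We claim that, on a small fixed neighbourhood of $\theta_j$,
\begin{equation}\label{e:claim}
\bar g=sg+\tO(N^{-1/2}),\qquad\log(\bar\psi/\psi)=\tfrac{1-s}2\,g+\tO(N^{-1/2}).
\end{equation}
The vertex of $\bar Q_j$ is within $\tO(N^{-1/2})$ of the vertex $\theta_j+w$ of $Q_j$. Hence $\bar w=sw+\tO(N^{-1/4})$, which has the sign of $sw$. Also $\bar\lambda$ has the sign of $\lambda$. Now $g=\sgn(w)\max(Q_j,0)$ if $\lambda>0$, and $g=\sgn(w)\min(Q_j,0)$ if $\lambda<0$. The same formulas hold for $\bar g$, and the first relation follows.

For the second, Lemma \ref{l:pilot} gives $\log\bar\psi=f_{P,\bar\theta}+\tO(N^{-1/2})$ on $[-R,R]$. The polynomial $Q_j$ is monotone between $\bar\theta_j$ and the nearest root. Moving $\bar\theta_j$ to that root therefore changes $f_{P,\bar\theta}$ by at most $|Q_j(\bar\theta_j)|=\tO(N^{-1/2})$. Near $\theta_j$ the resulting function is $\log\psi$ if $s=1$ and $\log\psi+g$ if $s=-1$. This proves \eqref{e:claim}.

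Both $g$ and $\bar g$ are $O(w^2)$ and are supported in an interval of length $O(|w|)$. By \eqref{e:claim} and Taylor's formula,
\begin{align*}
\bar\psi(e^{\bar g}-1)&=\psi(\bar g)+\tfrac12\psi(\bar g^2)+\tfrac{1-s}2\psi(\bar gg)+\tO\big(|w|^3N^{-1/2}+|w|^7\big)\\
&=\psi(\bar g)+\tfrac s2\,\psi(g^2)+\tO(N^{-11/10}).
\end{align*}
The function $\bar g-sg$ has at most three polynomial pieces on that interval. Thus \eqref{e:ev2} and \eqref{e:claim} give $\nu_N(\bar g-sg)=\tO(N^{-11/10})$. Inserting both estimates in \eqref{e:max}, we obtain
\[
s\big(\nu_N(g)-\tfrac12\psi(g^2)\big)\le\tO(N^{-11/10}).
\]

\emph{The probability of the wrong root.} In the present range $z_N$ is bounded away from zero and is $\tO(1)$. By \eqref{e:z}, the last inequality says that
\[
Z_N\ge z_N-o(1)\ \text{ on }A_N,\qquad Z_N\le z_N+o(1)\ \text{ on }\Omega_N\setminus A_N .
\]
Note that $N^{1/5}|w|\asymp z_N^{2/5}$. If $z_N\to z<\infty$, Lemma \ref{l:bump} gives $\PP_\vt(A_N)\to\Phi(-z)$. If $z_N\to\infty$, it gives $N^{1/5}|w|\,\PP_\vt(A_N)\le Cz_N^{-3/5}\to0$. In both cases the theorem follows from \eqref{e:two} and \eqref{e:far}.
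\end{proof}

\subsection{The minimax risk}\label{s:minimax}

Let $\mathcal K_j=\{\vt\in\mathcal O:\delta_j=0\}$ be the set of parameters whose drift is continuous at $\theta_j$. On this set $a_j\ne0$, and we put
\[
\mathcal M_j(\vt)=c_*\Big(\frac{\sigma^4}{a_j^2\,\psi_\vt(\theta_j)}\Big)^{1/5},\qquad c_*=120^{1/5}\max_{z>0}z^{2/5}\Phi(-z).
\]
Numerically, the maximum is attained near $z=0.38$ and $c_*\approx0.62$. We now state the main result. A supremum over the empty set is taken to be zero.

\begin{theorem}\label{t:minimax}
For every fixed $h>0$,
\begin{align}
\limsup_{N\to\infty}N^{1/5}\sup_{\vt\in\Theta}\EE_\vt|\widehat\theta_j-\theta_j|&\le\sup_{\mathcal K_j\cap\Theta}\mathcal M_j,\label{e:upper}\\
\liminf_{N\to\infty}N^{1/5}\inf_{\tau_N}\sup_{\vt\in\Theta}\EE_\vt|\tau_N-\theta_j|&\ge\sup_{\mathcal K_j\cap\inte\Theta}\mathcal M_j,\label{e:lower}
\end{align}
where $\tau_N$ ranges over all estimators based on $Y_1,\dots,Y_N$. If $\mathcal K_j\cap\inte\Theta$ is nonempty and dense in $\mathcal K_j\cap\Theta$, the two bounds are equal and positive. The estimator $\widehat\theta_j$ is then asymptotically minimax, including the constant.
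\end{theorem}

The last condition holds for every small closed ball centred on the smooth hypersurface $\mathcal K_j$.

\begin{proof}
For $a_j\ne0$, the definition of $z_N$ gives
\begin{equation}\label{e:rz}
N^{1/5}r_N(\vt)=\Big(\frac{120}{\lambda^2\psi(\theta_j)}\Big)^{1/5}z_N^{2/5}\,\Phi(-z_N).
\end{equation}
Sequences with $N^{1/5}|w|\to\infty$ contribute nothing, by \eqref{e:far}. Sequences with $N^{1/5}|w|$ bounded have all their limit points in $\mathcal K_j\cap\Theta$. So \eqref{e:upper} follows from Theorem \ref{t:risk}.

To prove \eqref{e:lower}, fix $\vt^*\in\mathcal K_j\cap\inte\Theta$ and $v>0$, and let $w=vN^{-1/5}$. Let $\vt=\vt_N$ agree with $\vt^*$ except that $\theta_j=\theta_j^*-w$. Its mirror image has $\theta_j^\dagger=\theta_j^*+w$. For large $N$ both lie in $\Theta$, and $z_N$ tends to some $z>0$. We compute the limit of the log-likelihood ratio $\Lambda_N$ of $\vt^\dagger$ to $\vt$, under $\PP_\vt$.

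Apply Proposition \ref{p:kernel} to $f_{P,\theta}$ and $f_{P,\theta^\dagger}=f_{P,\theta}+g$. They have the same $U$, so
\[
\frac{p^\dagger(x,y)}{p(x,y)}=e^{g(y)}\big(1+\rho(x,y)\big)^2,\qquad\rho=\sqrt{q^\dagger/q}-1 .
\]
With $\rho_k=\rho(Y_{k-1},Y_k)$,
\[
N\,\widetilde\EE_\vt\,\rho_2^2=\iint N\big(\sqrt{q^\dagger}-\sqrt q\,\big)^2B(x)B(y)e^{-U(x)-U(y)}\,dx\,dy .
\]
By Proposition \ref{p:kernel}(b) and \eqref{e:gnorm},
\[
N\big(\sqrt{q^\dagger}-\sqrt q\,\big)^2\le C\min\big(Nw^5,\ Nw^6/q\big).
\]
Here $Nw^5=v^5$ and $Nw^6\to0$. Also $q$ converges pointwise to the kernel of $\vt^*$, which is positive. Dominated convergence gives
\begin{equation}\label{e:rho}
\widetilde\EE_\vt\,\rho_2^2=o(1/N).
\end{equation}

The first observation contributes $o_{\PP}(1)$ to $\Lambda_N$, since $\int|p^\dagger-p|(x_0,y)\,dy\le C\|g\|_1\to0$. In the sums below $2\le k\le N$, and $\EE_{k-1}$ is the conditional expectation given $Y_1,\dots,Y_{k-1}$. By \eqref{e:rho}, both $\sum\rho_k^2$ and the martingale $\sum(\rho_k-\EE_{k-1}\rho_k)$ are $o_{\PP}(1)$. Hence
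\[
\Lambda_N=N\mu_N(g)+2\sum\EE_{k-1}\rho_k+o_{\PP}(1).
\]
Since $p^\dagger(x,\cdot)$ has mass one,
\[
2\EE_{k-1}\rho_k=-K(e^g-1)(Y_{k-1})-\EE_{k-1}\big[2(e^{g(Y_k)}-1)\rho_k+e^{g(Y_k)}\rho_k^2\big].
\]
The last term has stationary $L^1$ norm $o(1/N)$, by \eqref{e:z}, \eqref{e:rho} and the Cauchy--Schwarz inequality. By \eqref{e:gap}, \eqref{e:smooth} and \eqref{e:gnorm},
\[
\sum K(e^g-1)(Y_{k-1})=N\psi(e^g-1)+O_{\PP}(\sqrt N\,w^3)=N\psi(g)+\tfrac N2\psi(g^2)+o_{\PP}(1).
\]
Lemma \ref{l:bump} now yields
\[
\Lambda_N=2z_NZ_N-2z_N^2+o_{\PP}(1)\Rightarrow\mathbf N(-2z^2,4z^2),
\]
and therefore $\EE_\vt\min(1,e^{\Lambda_N})\to2\Phi(-z)$.

We finish with Le Cam's two-point argument. Every estimator satisfies $|\tau_N-\theta_j|+|\tau_N-\theta_j^\dagger|\ge2w$, so
\[
\max\big(\EE_\vt|\tau_N-\theta_j|,\ \EE_{\vt^\dagger}|\tau_N-\theta_j^\dagger|\big)\ge w\,\EE_\vt\min(1,e^{\Lambda_N})=r_N(\vt)+o(N^{-1/5}).
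\]
As $v$ ranges over $(0,\infty)$, so does $z$. By \eqref{e:rz}, the best choice of $v$ gives the bound $\mathcal M_j(\vt^*)$.
\end{proof}

\begin{remark}
The lower bound moves only $\theta_j$, so it persists when all other parameters are known. The estimator $\widehat\theta_j$ ignores the order of the observations, so the time ordering does not improve the minimax constant.

By Theorem \ref{t:risk}, the risk at each fixed parameter is $o(N^{-1/5})$. The hardest problems have a jump $\delta_j$ of exact order $N^{-1/5}$. For $m=2$ and $\beta_1=\beta_2=0$, the mirror image of a threshold $\theta_1$ is $-\theta_1$, and the difficulty lies in deciding its sign.
\end{remark}

\section{Conclusion}\label{s:con}

The moment method of \citet{HX22} extends to any number of regimes with all parameters unknown. The drift and diffusion parameters keep the rate $N^{-1/2}$ and a normal limit, uniformly over compact sets. The thresholds have minimax risk of order $N^{-1/5}$ near parameters with a continuous drift, and an estimator built from truncated moments attains the exact constant.

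The optimality statement concerns the thresholds under absolute error loss. We do not claim that the covariance in Theorem \ref{t:clt} is the smallest possible. The lower bound \eqref{e:lower} also applies to the larger model with a different volatility in each regime, but we have not determined the exact constant there.

\appendix

\section{Proof of Proposition \ref{p:kernel}}\label{a:kernel}

We use the perturbation theory of forms \citep{Ka66} and the inequality of \citet{Gl63} for nonnegative functions. For a related analysis with smooth drift on a compact interval, see \citet{Wa19}. Constants here are uniform in the sense of the proposition.

\emph{The kernel.} Let $\mathcal V$ be the Hilbert space of complex functions with $u'$ and $(1+|x|)u$ in $L^2$. Compactly supported functions are dense in $\mathcal V$, and $\|u\|_\infty\le C\|u\|_{\mathcal V}$. Put $Du=u'+U'u$. The substitution $\phi=e^Uu$ maps $L^2(B\,dx)$ isometrically onto $L^2(e^fdx)$ and turns the form of $-L_f$ into $\frac12\int B|Du|^2$.

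The function $U'$ differs by a bounded function from a function $\kappa$ with $\kappa(x)=\kappa_\pm x$ for $\pm x\ge0$, where $\kappa_\pm>0$. Integration by parts gives
\[
\|u'+\kappa u\|_2^2=\|u'\|_2^2+\int(\kappa^2-\kappa')|u|^2 .
\]
Hence $\|Du\|_2+\|u\|_2\asymp\|u\|_{\mathcal V}$, and the form domain is $\mathcal V$. Since $e^{-U}\in\mathcal V$ and $De^{-U}=0$, the semigroup $e^{tL_f}$ preserves constants. For real $u\in\mathcal V$ we have $D|u|=\sgn(u)Du$, so by the Beurling--Deny criterion it preserves positivity.

Let $\mathcal C=\{1+\varrho e^{\pm2\pi i/3}:\varrho\ge0\}$, oriented upwards. For $z\in\mathcal C$ consider the symmetric bilinear form
\[
\mathfrak a_z(u,v)=\int B\big(\tfrac12Du\,Dv+zuv\big)dx,
\]
viewed also as an operator from $\mathcal V$ to $\mathcal V^*$. On $\mathcal C$ we have $|z|\ge\sqrt3/2$ and $|\arg z|\le2\pi/3$, so $|\mathfrak a_z(u,\bar u)|\ge c\|u\|_{\mathcal V}^2$. By the Lax--Milgram theorem, $\|\mathfrak a_z^{-1}\|\le C$.

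Let $G_z^x\in\mathcal V$ solve $\mathfrak a_z(G_z^x,v)=v(x)$ for all $v\in\mathcal V$. Then $\|G_z^x\|_{\mathcal V}\le C$. The function $G_z^x(y)=\mathfrak a_z(G_z^x,G_z^y)$ is bounded, symmetric and continuous in $(x,y)$, and it is the resolvent kernel with respect to $B\,dy$. Cauchy's formula gives \eqref{e:p} with
\begin{equation}\label{e:contour}
q(x,y)=\frac1{2\pi i}\int_{\mathcal C}e^{tz}G_z^x(y)\,dz .
\end{equation}
This kernel is continuous, and hence nonnegative everywhere. The construction applies to any measurable $B$ that lies between two positive constants.

\emph{Proof of (a).} The maps $P\mapsto B$ and $P\mapsto U'/(1+|x|)$ are smooth into $L^\infty$, with bounds independent of $\theta$. So $\mathfrak a_z$ and its inverse are smooth in $P$, with derivatives bounded by powers of $|z|$. The factor $e^{tz}$ decays exponentially along $\mathcal C$, and we may differentiate under the integral in \eqref{e:contour}.

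\emph{Proof of (b).} On $(-R,R)$ we have $U=0$. There the distributional derivative of $\frac12B(G_z^x)'$ is $zBG_z^x$ minus the unit mass at $x$. Thus $\frac12B(G_z^x)'$ has total variation at most $C|z|$ on this interval. Its $L^2$ norm is bounded, so
\begin{equation}\label{e:flux}
|(G_z^x)'|\le C|z|\quad\text{a.e. on }(-R,R).
\end{equation}

Put $\dot B=B(e^g-1)$, which is supported in $(-R,R)$. Let $F(s)$ be the kernel \eqref{e:contour} at $(x,y)$ for the weight $B+s\dot B$, so that $F(0)=q$ and $F(1)=q'$. This weight lies between positive constants for $0\le s\le1$ and for $|s|\le c/\|g\|_\infty$. For these $s$ we have $F(s)\ge0$, and \eqref{e:flux} holds.

With $\dot{\mathfrak a}_z(u,v)=\int\dot B(\frac12u'v'+zuv)$, differentiation of the inverse gives
\[
\partial_sG_z^x(y)=-\dot{\mathfrak a}_z(G_z^x,G_z^y),\qquad
\partial_s^2G_z^x(y)=2\,\dot{\mathfrak a}_z\big(\mathfrak a_z^{-1}\dot{\mathfrak a}_zG_z^x,\ G_z^y\big).
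\]
By \eqref{e:flux}, the first expression is at most $C|z|^2\|g\|_1$ in modulus. Also $\|\dot{\mathfrak a}_zG_z^x\|_{\mathcal V^*}\le C|z|\,\|g\|_2$, so the second is at most $C|z|^2\|g\|_2^2$. Integrating along $\mathcal C$,
\[
|F'|\le C\|g\|_1,\qquad|F''|\le E:=C_1\|g\|_1\|g\|_\infty,
\]
where $C_1$ may be taken as large as we wish. The first bound in (b) follows.

For the second, assume $g\neq0$. If $C_1$ is large, the point $s_0=-F'(0)/E$ satisfies $|s_0|\le c/\|g\|_\infty$. Taylor's formula gives $0\le F(s_0)\le F(0)-F'(0)^2/(2E)$. Therefore
\[
|q'-q|\le\sqrt{2Eq}+E/2 .
\]
If $\sqrt{q'}+\sqrt q\ge\sqrt E$, division by $\sqrt{q'}+\sqrt q$ gives $|\sqrt{q'}-\sqrt q|\le2\sqrt E$. Otherwise this bound is trivial.

\emph{Proof of (c).} Now $f$ is locally Lipschitz and $\sigma^2f'/2$ is the drift in \eqref{e:model}. So $(X_{s/\sigma^2})_{s\ge0}$ is a regular diffusion with differential operator $L_f$. For $z>0$ and real $\phi\in C_c$, its resolvent is a bounded solution of $(z-L_f)u=\phi$. The difference $v$ between this solution and the $L^2$ resolvent lies in $L^2(e^f)$ and solves $L_fv=zv$ locally.

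Take cutoffs $\chi_n\uparrow1$ with $\|\chi_n'\|_\infty\to0$. Multiplying by $v\chi_n^2e^f$ and integrating by parts gives
\[
z\int v^2\chi_n^2e^f\le\frac12\int v^2(\chi_n')^2e^f\to0 .
\]
Thus $v=0$, and the two semigroups agree. A regular diffusion has a positive, jointly continuous transition density with respect to its speed measure \citep[Section 4.11]{IM65}. The two continuous kernels therefore agree everywhere, and $q>0$. \qed

\section{The asymptotic covariance of the moments}

Let $\varphi(x,y)$ be the vector $\big(\phi_\theta(y),(y-x)^2\big)\in\RR^{3m+1}$ minus its stationary mean. Put
\[
\varphi_1(x)=\int\varphi(x,y)p(x,y)\,dy,\qquad H=\sum_{n\ge0}K^n\varphi_1,\qquad\eta(x,y)=\varphi(x,y)+H(y)-H(x),
\]
and let $\Gamma(\vt)=\widetilde\EE_\vt\big[\eta(Y_1,Y_2)\eta(Y_1,Y_2)^T\big]$.

\begin{lemma}\label{l:cov}
The matrix $\Gamma$ is bounded on $\Theta$. Its null space is the line of vectors $(b,0)$ for which $b^T\phi_\theta$ is constant. If $\vt_N\in\Theta$ and $\Gamma(\vt_N)\to\Gamma_\infty$, then under $\PP_{\vt_N}$,
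\[
\sqrt N\,\big(\nu_N(\phi_\theta),\ \widehat V-V(t,P,\theta)\big)\Rightarrow\mathbf N(0,\Gamma_\infty).
\]
\end{lemma}

\begin{proof}
The operator $\phi\mapsto K^n\phi-\psi(\phi)$ has norm at most $r^n$ on $L^2(\psi)$ and at most $2$ on $L^\infty$. By interpolation, its norm on $L^4(\psi)$ decays geometrically. Hence $H$ is well defined, and $H$ and $\eta$ have uniformly bounded stationary fourth moments.

Since $H-KH=\varphi_1$, the variables $\eta(Y_{k-1},Y_k)$ are martingale differences. By telescoping, the vector in the lemma equals $N^{-1/2}\sum_{k=2}^N\eta(Y_{k-1},Y_k)+o_{\PP}(1)$. The conditional covariance of a summand is a function of $Y_{k-1}$ that is bounded in $L^2(\psi)$. By \eqref{e:gap}, its average is $\Gamma(\vt_N)+o_{\PP}(1)$. The fourth moments give the conditional Lindeberg condition, and the martingale central limit theorem applies.

Suppose that $(b,b_0)$ is in the null space of $\Gamma$. Since $p>0$, for almost all $(x,y)$,
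\[
b^T\phi_\theta(y)+b_0(y-x)^2=\text{const}+H_0(x)-H_0(y),\qquad H_0=(b,b_0)^TH .
\]
The function $xy$ is not the sum of a function of $x$ and a function of $y$, so $b_0=0$. Then $H_0$ is constant, and so is $b^T\phi_\theta$. The converse is immediate.
\end{proof}

\end{document}
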